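\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Rm}{R_{\mathrm{mLB}}}
\newcommand{\RM}{R_{\mathrm{MLB}}}
\newcommand{\RE}{R_{\mathrm{ELB}}}
\newcommand{\REE}{R_{\mathrm{E^2LB}}}
\newcommand{\Ra}{R_{\mathrm{ach}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Minimax Bound for Two-Decoder Vector Gaussian\\ Rate-Distortion Has Worst-Case Ratio $3/2$}
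\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian vector is described to two decoders, each with its own jointly Gaussian side information, under linear monotone constraints on the error covariance matrices. Unal and Wagner gave four lower bounds on the optimal rate and used them to solve special cases. We find the worst-case multiplicative gap of each bound. If the source has a nonsingular covariance matrix given either side information, then the Gaussian Heegard-Berger rate is at most $3/2$ times the strongest of the four, the Minimax bound, in every dimension and at every distortion. No coding scheme can lower this constant: we determine the rate-distortion function of a four-dimensional family on which its ratio to the Minimax bound approaches $3/2$. For the other three bounds the worst-case ratio is $2$. We also prove the conjecture of Unal and Wagner that the Minimax bound can exceed the Maximin bound under their trace constraints.
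\end{abstract}

\section{Introduction}

We study lossy compression for two decoders that receive the same message but hold different side information. This extension of the Wyner-Ziv problem~\cite{wz} is due to Heegard and Berger~\cite{hb}. The simplest scheme for it concatenates two Wyner-Ziv codes, one for each decoder. The simplest converse says that the rate is at least the larger of the two Wyner-Ziv rates. These differ by a factor of at most two, so a more refined scheme or converse can be judged by how much of that factor it removes.

The optimal rate is known when the side information is degraded~\cite{hb} and for products of two oppositely degraded sources~\cite{watanabe}. It is also known in certain cases in which a decoder recovers part of the source losslessly~\cite{tow,bz}. For jointly Gaussian vectors, Unal and Wagner~\cite{uw} obtained four lower bounds by \emph{enhancing} the side information, in the spirit of~\cite{wss,watanabe}. They showed that the strongest one, the \emph{Minimax bound}, meets the Heegard-Berger rate on three classes of instances. Each class requires either diagonal conditional covariance matrices or small, rotation-invariant distortion constraints. Their paper leaves open whether the Minimax bound is ever loose and how accurate it is outside these classes. It closes with a conjecture, supported by a numerical gap of less than $10^{-3}$, that under trace constraints the Minimax bound can be larger than the next one, the \emph{Maximin bound}.

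We determine the worst case of all four bounds in the model of~\cite{uw}. On every instance, the Heegard-Berger scheme with Gaussian test channels needs at most $3/2$ times the Minimax bound. On a family of four-dimensional instances, the concatenation of two Wyner-Ziv codes is exactly optimal, while the Minimax bound tends to two thirds of the optimal rate. Thus the optimality results of~\cite{uw} extend to all instances up to a factor of $3/2$, and up to no smaller factor. The other three bounds can fall to nearly half of the Minimax bound, so in the worst case they do no better than the simplest converse. We also give an explicit instance that proves the conjecture.

We know of no earlier multiplicative guarantee below two for this problem. Rate-loss results for related problems~\cite{zamir,tgk} are additive, and a fixed additive gap gives no control of the ratio at low rates, which is where our worst cases lie. The closest work on the converse side is a second paper of Unal and Wagner~\cite{uwlp}. Following the index coding bound of Blasiak \emph{et al.}~\cite{bkl}, it gives a linear programming bound based on the monotonicity and submodularity of the information that hypothetical decoders obtain from the message. Our converse uses the same inequalities. What we add is the instance and a choice of hypothetical decoders for which they are tight although enhancement is not. For discrete sources with lossless demands, Sun and Jafar~\cite{sj} showed that a genie-aided bound of a similar form is tight when all dependencies are linear over a finite field, and can be loose otherwise. In our example the looseness occurs with linear Gaussian dependencies.

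Section~\ref{sec:def} defines the problem, and Section~\ref{sec:lower} recalls the four bounds and reduces the Minimax bound to a matrix problem. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:ach} constructs the test channels that attain the factor $3/2$, and Section~\ref{sec:conv} analyzes the examples. Section~\ref{sec:conc} notes what remains open.

\section{Problem Definition}
\label{sec:def}

Let $\X$ be a zero-mean Gaussian vector in $\mathbb{R}^k$. Decoder $i\in\{1,2\}$ observes a vector $\Y_i$ that is jointly Gaussian with $\X$. For any observation $\Z$, we write $K_{\X|\Z}$ for the covariance matrix of $\X-\mathbb{E}[\X|\Z]$. As in~\cite{uw}, we assume throughout that
\[
K_i:=K_{\X|\Y_i}\succ 0, \qquad\text{and we put}\qquad P_i:=K_i^{-1}.
\]
The index of the other decoder is $i'=3-i$. Logarithms are natural, and $|\cdot|$ is the determinant.

\begin{definition}
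An \emph{instance} consists of the laws of $(\X,\Y_1)$ and $(\X,\Y_2)$, two linear maps $\Gamma_1,\Gamma_2$ from symmetric matrices to symmetric matrices that preserve the order $\preceq$, and two positive definite matrices $D_1,D_2$.
\end{definition}

\begin{definition}
A \emph{code} of block length $n$ maps $n$ i.i.d.\ source vectors $\X^n$ to a message $M$ in a finite set $\mathcal{M}$. Decoder $i$ forms $\widehat{\X}_i^n$ from $(M,\Y_i^n)$. The \emph{rate-distortion function} $R$ of an instance is the infimum of the numbers $R'$ such that, for every $\epsilon>0$, some code has $n^{-1}\log\#\mathcal{M}\le R'+\epsilon$ and
\[
\Gamma_i\Big(\frac1n\sum_{t=1}^n \mathbb{E}\big[(\X_t-\widehat{\X}_{it})(\X_t-\widehat{\X}_{it})^T\big]\Big)\preceq D_i+\epsilon I,\qquad i\in\{1,2\}.
\]
\end{definition}

We omit the dependence of $R$ and of its bounds on $(D_1,D_2)$. The following matrix functions are used in all of the proofs.

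\begin{notation}
Given $A,B\succ0$, choose $G$ with $A=GG^T$ and $B=G\diag(\sigma_j)G^T$. The $\sigma_j$ are the eigenvalues of $A^{-1}B$. With $\log^+=\max\{\log,0\}$, let
\[
A\vee B=G\diag(\max\{1,\sigma_j\})G^T,\qquad \delta(A,B)=\sum_j\log^+\sigma_j .
\]
The matrix $A\vee B$ does not depend on the choice of $G$ and equals $B\vee A$.
\end{notation}

\begin{notation}
For $0\preceq Z\prec Q$, let $\Phi(Z,Q)=\log|Q|-\log|Q-Z|$. For $0\le x<1$, let $\phi(x)=-\log(1-x)$.
\end{notation}

\begin{lemma}
\label{lem:matrix}
Let $A,B,Q,Q_1,Q_2\succ0$.
\begin{enumerate}
\item[(a)] $A\vee B\succeq A,B$, and every $C\succeq A,B$ satisfies
\[
\log|C|\ge\log|A\vee B|=\log|A|+\delta(A,B)=\log|B|+\delta(B,A).
\]
\item[(b)] $0\preceq (A\vee B)-A\prec B$, and $\delta(A,B)=\Phi((A\vee B)-A,B)$.
\item[(c)] $\Phi(Z,Q)$ is nonincreasing in $Q$. If $e_1,\dots,e_k$ is an orthonormal basis for the inner product $x^TQy$, then $\Phi(Z,Q)\ge\sum_j\phi(e_j^TZe_j)$.
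\item[(d)] Let $\Pi_i=Q_i(Q_1+Q_2)^{-1}$ and $0\preceq Z\prec Q_1+Q_2$. Then $\Pi_iZ\Pi_i^T\prec Q_i$ and
\[
\Phi(\Pi_1Z\Pi_1^T,Q_1)+\Phi(\Pi_2Z\Pi_2^T,Q_2)\le\Phi(Z,Q_1+Q_2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Four Bounds}

Let $S$ be the set of all $\Y$, Gaussian or not, such that $\X\leftrightarrow\Y\leftrightarrow(\Y_1,\Y_2)$ is a Markov chain. Let $S_G$ be its jointly Gaussian subset. An instance fixes only the laws of the pairs $(\X,\Y_i)$, so a choice of $\Y$ includes a choice of the coupling of $\Y_1$ and $\Y_2$. This is the convention of~\cite[Lemma~2]{uw}.

Let $\mathcal{C}$ be the set of triples with $(\W,\U,\V)\leftrightarrow\X\leftrightarrow(\Y,\Y_1,\Y_2)$ and
\[
\Gamma_1(K_{\X|\W,\U,\Y_1})\preceq D_1,\qquad \Gamma_2(K_{\X|\W,\V,\Y_2})\preceq D_2 .
\]
Put
\begin{align*}
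R_{lo1}&=I(\X;\W,\U|\Y_1)+I(\X;\V|\W,\U,\Y),\\
R_{lo2}&=I(\X;\W,\V|\Y_2)+I(\X;\U|\W,\V,\Y).
\end{align*}
The Minimax and Maximin bounds are, respectively,
\[
\Rm=\sup_{S}\ \inf_{\mathcal{C}}\ \max_i R_{loi},
\qquad
\RM=\max_i\ \sup_{S_G}\ \inf_{\mathcal{C}} R_{loi}.
\]
The Enhanced-Enhancement bound $\REE$ and the Enhancement bound $\RE$ have the same form as $\RM$. In the minimization of $R_{loi}$, each keeps the constraint of Decoder $i$ and relaxes that of Decoder $i'$. We need only this fact and the ordering proved in~\cite[Section~III]{uw},
\begin{equation}
\label{eq:order}
\RE\le\REE\le\RM\le\Rm\le R .
\end{equation}

\subsection{A Matrix Form of the Minimax Bound}

Let
\[
\mathcal{T}=\big\{(T_1,T_2):\ T_i\succeq0,\ \ \Gamma_i\big((P_i+T_i)^{-1}\big)\preceq D_i,\ \ i\in\{1,2\}\big\}.
\]
Here $T_i$ is the precision that Decoder $i$ gains from the message. For a matrix $P_0\succeq P_1,P_2$, which is the precision of the enhanced side information, define
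\begin{equation}
\label{eq:L}
r_i=\log\frac{|P_i+T_i|}{|P_i|},\qquad
L_i=\frac12\big[r_i+\delta(P_0+T_i,\,P_0+T_{i'})\big].
\end{equation}
The next proposition collects arguments from~\cite[Appendices~A and~B]{uw}, including the Gaussian variance-drop lemma. We include a short proof.

\begin{proposition}
\label{prop:L}
For every $P_0\succeq P_1,P_2$, we have $\Rm\ge\inf_{\mathcal{T}}\max\{L_1,L_2\}$.
\end{proposition}
\begin{proof}
Take $\Y$ jointly Gaussian with $\X$ such that $K_{\X|\Y}=P_0^{-1}$. Since $P_0^{-1}\preceq K_i$, each $\Y_i$ can be generated from $\Y$, so $\Y\in S$. Consider a triple in $\mathcal{C}$ for which $R_{lo1}$ and $R_{lo2}$ are finite, and let
\[
E_1=K_{\X|\W,\U,\Y_1},\qquad E_2=K_{\X|\W,\V,\Y_2},\qquad E_0=K_{\X|\W,\U,\V,\Y}.
\]
As $I(\X;\W,\U,\V|\Y)\le R_{lo1}<\infty$, the Gaussian maximum entropy bound forces $E_0\succ0$. Also $E_0\preceq E_i\preceq K_i$. Hence $T_i=E_i^{-1}-P_i$ defines a point of $\mathcal{T}$.

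Let $C=(P_0-P_1)^{1/2}$ and $\Z=C\X+\N$, where $\N$ is independent standard Gaussian noise. The Gaussian observations $\Y$ and $(\Y_1,\Z)$ leave the same conditional covariance. Their sufficient statistics $\mathbb{E}[\X|\cdot]$ therefore have the same joint law with $\X$, and either may replace the other in $h(\X|\W,\U,\cdot)$ and in $K_{\X|\W,\U,\cdot}$. This gives
\begin{equation}
\label{eq:drop1}
h(\X|\W,\U,\Y_1)-h(\X|\W,\U,\Y)=I(\X;\Z|\W,\U,\Y_1)
\le\frac12\log|I+CE_1C|=\frac12\log\frac{|P_0+T_1|}{|P_1+T_1|}.
\end{equation}
Next let $\widetilde{\X}=\X-\mathbb{E}[\X|\W,\U,\Y_1]$. From $(\W,\U,\Y_1,\Z)$ one can compute $C\widetilde{\X}+\N$, and the best linear estimate of $\widetilde{\X}$ from this vector has error covariance $(E_1^{-1}+C^2)^{-1}$. Thus $E_0\preceq K_{\X|\W,\U,\Y}\preceq(P_0+T_1)^{-1}$. In the same way $E_0\preceq(P_0+T_2)^{-1}$, so Lemma~\ref{lem:matrix}(a) yields
\begin{equation}
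\label{eq:drop2}
-\log|E_0|\ge\log|P_0+T_1|+\delta(P_0+T_1,P_0+T_2).
\end{equation}
Now
\[
R_{lo1}=\big[h(\X|\Y_1)-h(\X|\W,\U,\V,\Y)\big]-\big[h(\X|\W,\U,\Y_1)-h(\X|\W,\U,\Y)\big],
\]
and the first bracket is at least $\frac12\log(|K_1|/|E_0|)$. With (\ref{eq:drop1}) and (\ref{eq:drop2}) we obtain $R_{lo1}\ge L_1$. By symmetry $R_{lo2}\ge L_2$.
\end{proof}

\begin{definition}
$R_+$ denotes $\inf_{\mathcal{T}}\max\{L_1,L_2\}$ for the choice $P_0=P_1+P_2$.
\end{definition}

\section{Approximation Results}
\label{sec:results}

With Gaussian test channels, the Heegard-Berger scheme~\cite{hb}, \cite[Theorem~5]{uw} gives\footnote{The cited statements concern particular distortion measures. Weighted square errors suffice for all $\Gamma_i$: at a fixed rate, time sharing makes the attainable pairs of upper bounds on the error covariance matrices a closed convex set, and a separating hyperplane argument applies.}
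\[
R\le\Ra:=\inf\Big\{\max_i I(\X;\W|\Y_i)+I(\X;\U|\W,\Y_1)+I(\X;\V|\W,\Y_2)\Big\},
\]
where the infimum is over the triples in $\mathcal{C}$ that are jointly Gaussian with $\X$.

Let $\rho_i=\inf_{\mathcal{T}}r_i/2$, which is the Wyner-Ziv rate of Decoder $i$. A constant $\W$ gives $\Ra\le\rho_1+\rho_2$. By the maximum entropy bound, the first term of $R_{loi}$ is at least $\rho_i$ whenever the constraint of Decoder $i$ holds. Hence
\begin{equation}
\label{eq:two}
\Ra\le\rho_1+\rho_2\le2\max_i\rho_i\le2\RE .
\end{equation}
Our first result improves this factor for the Minimax bound.

\begin{theorem}
\label{thm:upper}
Every instance satisfies
\[
\Ra\le\tfrac32R_+\le\tfrac32\Rm .
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:matrix}(a), $R_+$ is the infimum of
\[
\max_i\ \frac12\log\frac{|K_i|}{|I+P_{i'}E_i|\,|E_0|}
\]
over positive definite $E_0,E_1,E_2$ with $E_i\preceq K_i$, $\Gamma_i(E_i)\preceq D_i$, and $E_0\preceq(E_i^{-1}+P_{i'})^{-1}$ for both $i$. This is a convex program, because the parallel sum $(E_i^{-1}+P_{i'})^{-1}$ is concave in $E_i$~\cite{ad}. Its value places $R$ in the interval $[R_+,\frac32R_+]$, with no search over enhancements.
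\end{remark}

The next theorem shows that the factor cannot be reduced by using a better scheme or a better enhancement. The symbol $\oplus$ denotes a block diagonal matrix.

\begin{theorem}
\label{thm:example}
Let $s\ge1$, $0<d<1$, and
\[
\Lambda=\frac12\begin{pmatrix}s+s^{-1}&s-s^{-1}\\ s-s^{-1}&s+s^{-1}\end{pmatrix}.
\]
Consider the instance with $\X=(X_1,X_2,X_3,X_4)^T$ and
\[
K_{\X}=(s+1)I_4,\qquad K_1=I_2\oplus\Lambda,\qquad K_2=\Lambda\oplus I_2,
\]
in which Decoder $1$ must reproduce $X_1$ and Decoder $2$ must reproduce $X_3$, each with mean square error at most $d$. Then
\begin{equation}
\label{eq:exact}
R=\Ra=\log\frac1d .
\end{equation}
If $d=(1+\eta)/(1+10\eta)$ with $\eta>0$, then
\begin{equation}
\label{eq:mlbupper}
\Rm\le\frac12\log(1+10\eta)+\frac12\log\big(1+2\eta(1+2s^{-1/2})^2\big).
\end{equation}
\end{theorem}

For example, $s=10^4$ and $\eta=1/8$ give $d=1/2$. The optimal rate is then exactly one bit, and the Minimax bound is below $0.76$ bits.

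We next compare the Minimax and Maximin bounds. The trace problem of~\cite{uw} has $\Gamma_i=\Tr$ and scalars $D_i$ with $D_iI\preceq K_i$. Part (b) below is an instance of that problem, so it proves~\cite[Conjecture~1]{uw}.

\begin{theorem}
\label{thm:maximin}
\begin{enumerate}
\item[(a)] There is a sequence of bivariate instances, in which each decoder has a mean square error constraint on one linear function of the source, along which $\Rm/\RM\to2$.
\item[(b)] Let $K_{\X}=20I_2$, $K_1=\diag(12,16/5)$, $K_2=\diag(3,16)$, $\Gamma_1=\Gamma_2=\Tr$, $D_1=2$, and $D_2=3$. Then
\[
\RM\le\frac12\log\frac{192}{5}<\Rm .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
With suprema taken over all dimensions and all instances with $R>0$,
\[
\sup\frac{R}{\Rm}=\frac32,\qquad
\sup\frac{R}{\RM}=\sup\frac{R}{\REE}=\sup\frac{R}{\RE}=2 .
\]
The same values are obtained with $\Ra$ in place of $R$.
\end{corollary}
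\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, (\ref{eq:order}), and (\ref{eq:two}). As $\eta\to0$ and $s\to\infty$ in Theorem~\ref{thm:example}, we have $R=(9+o(1))\eta$ and $\Rm\le(6+o(1))\eta$. The other lower bounds follow from Theorem~\ref{thm:maximin}(a) and (\ref{eq:order}).
\end{proof}

\section{Achievable Scheme}
\label{sec:ach}

Throughout this section we fix $(T_1,T_2)\in\mathcal{T}$ and write $Q_i=P_i+T_i$. The scheme is specified by the precision $J$ of the common description $\W$. The private descriptions then supply what each decoder still lacks.

\begin{lemma}
\label{lem:scheme}
For $J\succeq0$, let
\[
R_i(J)=\frac12\Big[\log\frac{|P_i+J|}{|P_i|}+\delta(P_1+J,Q_1)+\delta(P_2+J,Q_2)\Big].
\]
Then $\Ra\le\max_iR_i(J)$. Moreover, there is a triple in $\mathcal{C}$ with $R_{loi}\le R_i(J)$ for both $i$ and every $\Y\in S$.
\end{lemma}
\begin{proof}
Let $J_i=((P_i+J)\vee Q_i)-(P_i+J)$. Obtain $\W,\U,\V$ by adding independent standard Gaussian noises to $J^{1/2}\X$, $J_1^{1/2}\X$, $J_2^{1/2}\X$. Decoder $i$ has error covariance $(P_i+J+J_i)^{-1}\preceq Q_i^{-1}$, so the triple is in $\mathcal{C}$. By Lemma~\ref{lem:matrix}(a), the three terms of $R_i(J)$ are $I(\X;\W|\Y_i)$, $I(\X;\U|\W,\Y_1)$, and $I(\X;\V|\W,\Y_2)$. The last claim follows from
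\[
I(\X;\V|\W,\U,\Y)=h(\V|\W,\U,\Y,\Y_2)-h(\V|\X)\le I(\X;\V|\W,\Y_2)
\]
and the same inequality with the decoders exchanged.
\end{proof}

We shall bound every weighted average of $R_1(J)$ and $R_2(J)$, using a $J$ that depends on the weights.

\begin{proposition}
\label{prop:weighted}
Let $P_0=P_1+P_2$ in (\ref{eq:L}). For each $\lambda_1\in[0,1]$, with $\lambda_2=1-\lambda_1$, there is a matrix $J\succeq0$ such that
\[
\lambda_1R_1(J)+\lambda_2R_2(J)\le\tfrac32\max\{L_1,L_2\}.
\]
The matrix $J$ can be chosen to be continuous in $\lambda_1$.
\end{proposition}

The proof uses two lemmas. The first selects the noise covariance $\Theta$ of the common test channel, together with the weights $\nu_i$ that will multiply $L_i$.

\begin{lemma}
\label{lem:weights}
Let $\pi_1,\pi_2$ be orthogonal projections on a Euclidean space, and let $\bar\pi_i=I-\pi_i$. For each $(\lambda_1,\lambda_2)$ as above, there are numbers $\nu_1,\nu_2,c_1,c_2$ and a matrix $\Theta\succ0$, continuous in $\lambda_1$, such that for both $i$
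\begin{gather}
\nu_1+\nu_2=\tfrac32,\qquad \nu_i\ge\max\{\tfrac12,\lambda_i\}, \label{eq:w1}\\
\Theta\succeq\lambda_i\big(\nu_i^{-1}I+\nu_{i'}^{-1}\bar\pi_{i'}\big), \label{eq:w2}\\
\pi_i\Theta\pi_i\preceq c_i\pi_i,\qquad c_i\ge1,\qquad \lambda_{i'}/c_i=2\nu_{i'}(1-\nu_i). \label{eq:w3}
\end{gather}
\end{lemma}
\begin{proof}
Suppose that $\lambda_1\ge1/2$, and let $\kappa=1+2\lambda_1\in[2,3]$. Take
\[
\nu_1=\frac{3\lambda_1}{\kappa},\qquad \nu_2=\frac{3}{2\kappa},\qquad
c_1=\frac{\kappa^2}{3},\qquad c_2=\frac{\kappa^2}{3(2\kappa-3)},
\]
\[
\Theta=\frac\kappa3I+\Big(c_1-\frac\kappa3\Big)\bar\pi_2+\Big(c_2-\frac\kappa3\Big)\bar\pi_1 .
\]
Condition (\ref{eq:w1}) and the equalities in (\ref{eq:w3}) follow by substitution. We have $c_1\ge4/3$, and $c_2\ge1$ is equivalent to $(\kappa-3)^2\ge0$. Thus $c_i\ge1\ge\kappa/3$, and all three terms of $\Theta$ are positive semidefinite. It follows that
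\[
\pi_i\Theta\pi_i\preceq c_i\pi_i
\qquad\text{and}\qquad
\Theta\succeq\frac\kappa3\pi_{i'}+c_i\bar\pi_{i'}.
\]
For (\ref{eq:w2}) it now suffices that $\lambda_i/\nu_i\le\kappa/3$ and $\lambda_i(\nu_1^{-1}+\nu_2^{-1})\le c_i$. Note that $\nu_1^{-1}+\nu_2^{-1}=\kappa^2/(3\lambda_1)$. For $i=1$ both conditions hold with equality. For $i=2$ they reduce to $2\lambda_2\le1$ and $(2\lambda_1-1)^2\ge0$.

For $\lambda_1\le1/2$, exchange the indices. At $\lambda_1=1/2$ both definitions give $\nu_i=3/4$, $c_i=4/3$, and $\Theta=\frac23(I+\bar\pi_1+\bar\pi_2)$, which proves continuity.
\end{proof}

The second lemma is a logarithmic version of the inequality $a^2\le\alpha b^2+\frac{\alpha}{\alpha-1}(a-b)^2$. It is the reason that the constant at high rates is no worse than at low rates.

\begin{lemma}
\label{lem:scalar}
For $a,b\in[0,1)$ and $\alpha\ge2$,
\[
\phi(a^2)\le\alpha\,\phi(b^2)+\frac{\alpha}{\alpha-1}\log\Big(1+\frac{(a-b)^2}{1-a^2}\Big).
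\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
\emph{Step 1: The common description.} Let
\[
T=\big((P_0+T_1)\vee(P_0+T_2)\big)-P_0,\qquad \Delta_i=T-T_i\succeq0 .
\]
We represent $T_1$ and $T_2$ by projections, using a standard dilation. The $k\times2k$ matrices $F_i=\big(T_i^{1/2}\ \ \Delta_i^{1/2}\big)$ satisfy $F_1F_1^T=F_2F_2^T=T$, so $F_2=F_1O$ for some orthogonal $O$. Put $F=F_1$, $\pi_1=I_k\oplus0$, and $\pi_2=O\pi_1O^T$. Then
\begin{equation}
\label{eq:dilation}
F\pi_iF^T=T_i,\qquad F\bar\pi_iF^T=\Delta_i,\qquad i\in\{1,2\}.
\end{equation}
Take $\nu_i,c_i,\Theta$ from Lemma~\ref{lem:weights}. Let $\Pi_i=Q_i(Q_1+Q_2)^{-1}$; these are the weights that appear in the parallel addition of matrices~\cite{ad}. Define
\[
H=\Pi_2F\pi_1+\Pi_1F\pi_2,\qquad J=H\Theta^{-1}H^T .
\]
Only $\Theta$ depends on $\lambda_1$, so $J$ is continuous in $\lambda_1$.

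The matrix $H$ favors the demand of each decoder in the directions where the other decoder has the higher precision. This adapts the rule of~\cite[Section~V]{uw} that the common message should serve the weaker decoder. Since $\Pi_1+\Pi_2=I$, we can also write
\begin{equation}
\label{eq:H}
H=F\pi_i+\Pi_iF\bar\pi_i-\Pi_iF\bar\pi_{i'},\qquad i\in\{1,2\}.
\end{equation}

\emph{Step 2: Reduction to one decoder.} By Lemma~\ref{lem:matrix}(b), $2L_l=r_l+\Phi(\Delta_l,P_0+T_{l'})$. Our choice of $P_0$ gives $P_0+T_{l'}\preceq Q_1+Q_2$. Parts (c) and (d) of the lemma therefore yield
\begin{equation}
\label{eq:budget}
2L_l\ge r_l+\sum_{i=1}^2\Phi(\Pi_i\Delta_l\Pi_i^T,Q_i),\qquad l\in\{1,2\}.
\end{equation}
Part (a) gives $\log(|P_i+J|/|P_i|)=r_i+\delta(Q_i,P_i+J)-\delta(P_i+J,Q_i)$, and so
\begin{equation}
\label{eq:cost}
2\sum_i\lambda_iR_i(J)=\sum_i\big[\lambda_ir_i+\lambda_i\delta(Q_i,P_i+J)+\lambda_{i'}\delta(P_i+J,Q_i)\big].
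\end{equation}
We shall show that, for each $i$,
\begin{equation}
\label{eq:one}
\lambda_i\delta(Q_i,P_i+J)+\lambda_{i'}\delta(P_i+J,Q_i)
\le(\nu_i-\lambda_i)\Phi(T_i,Q_i)+\sum_{l=1}^2\nu_l\Phi(\Pi_i\Delta_l\Pi_i^T,Q_i).
\end{equation}
Since $\Phi(T_i,Q_i)=r_i$, relations (\ref{eq:budget})--(\ref{eq:one}) imply $\sum_i\lambda_iR_i(J)\le\nu_1L_1+\nu_2L_2$, and the proposition follows. Properties (\ref{eq:w1})--(\ref{eq:H}) are symmetric in the decoders, so we may take $i=1$.

\emph{Step 3: Reduction to one direction.} Choose a basis that is orthonormal for $Q_1$ and orthogonal for $P_1+J$. For a basis vector $e$, let
\[
u=\pi_1F^Te,\qquad v=\bar\pi_1F^T\Pi_1^Te,\qquad z=\bar\pi_2F^T\Pi_1^Te .
\]
Then $u^Tv=0$. By (\ref{eq:dilation}),
\[
\|u\|^2=e^TT_1e,\qquad \|v\|^2=e^T\Pi_1\Delta_1\Pi_1^Te,\qquad \|z\|^2=e^T\Pi_1\Delta_2\Pi_1^Te,
\]
and each of these is less than $e^TQ_1e=1$. By (\ref{eq:H}), $g:=H^Te=u+v-z$. Put $\gamma=e^TJe=g^T\Theta^{-1}g$. The eigenvalue of $Q_1^{-1}(P_1+J)$ associated with $e$ is
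\[
\sigma=e^T(P_1+J)e=1-\|u\|^2+\gamma .
\]
The coefficients on the right side of (\ref{eq:one}) are nonnegative. By Lemma~\ref{lem:matrix}(c), it is therefore enough to prove the following inequality and sum it over the basis:
\begin{equation}
\label{eq:direction}
\lambda_1\log^+\sigma+\lambda_2\log^+\frac1\sigma
\le(\nu_1-\lambda_1)\phi(\|u\|^2)+\nu_1\phi(\|v\|^2)+\nu_2\phi(\|z\|^2).
\end{equation}

\textit{Case 1}: $\sigma\ge1$.

Let $y=\Theta^{-1}g$. Then $\gamma=y^T\Theta y=y^T(u+v)-(\bar\pi_2y)^Tz$. The Cauchy-Schwarz inequality and (\ref{eq:w2}) give
\[
\lambda_1\gamma^2
\le\lambda_1\Big(\frac{\|y\|^2}{\nu_1}+\frac{\|\bar\pi_2y\|^2}{\nu_2}\Big)\big(\nu_1\|u+v\|^2+\nu_2\|z\|^2\big)
\le\gamma\big(\nu_1\|u\|^2+\nu_1\|v\|^2+\nu_2\|z\|^2\big).
\]
Hence
\[
\lambda_1\log\sigma\le\lambda_1(\gamma-\|u\|^2)\le(\nu_1-\lambda_1)\|u\|^2+\nu_1\|v\|^2+\nu_2\|z\|^2,
\]
and (\ref{eq:direction}) follows because $x\le\phi(x)$.

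\textit{Case 2}: $\sigma<1$.

Let $a=\|u\|$ and $b=\min\{\|u\|,\|z\|\}$. We have $u^Tg\ge a(a-\|z\|)$. Since $u=\pi_1u$, (\ref{eq:w3}) gives $(u^Tg)^2\le(u^T\Theta u)\gamma\le c_1a^2\gamma$. Therefore $\gamma\ge(a-b)^2/c_1$, which also holds trivially when $a=b$. As $c_1\ge1$, concavity gives $\log(1+x/c_1)\ge c_1^{-1}\log(1+x)$ for $x\ge0$. Using the equality in (\ref{eq:w3}), we obtain
\begin{align}
\lambda_2\log\frac1\sigma
&=\lambda_2\phi(a^2)-\lambda_2\log\Big(1+\frac{\gamma}{1-a^2}\Big)\notag\\
&\le\lambda_2\phi(a^2)-2\nu_2(1-\nu_1)\log\Big(1+\frac{(a-b)^2}{1-a^2}\Big). \label{eq:case2}
\end{align}
By (\ref{eq:w1}), $1/2\le\nu_1\le1$. If $\nu_1<1$, then $\alpha=\nu_2/(1-\nu_1)$ satisfies $\alpha\ge2$ and $\alpha/(\alpha-1)=2\nu_2$. Lemma~\ref{lem:scalar} then gives
\[
2\nu_2(1-\nu_1)\log\Big(1+\frac{(a-b)^2}{1-a^2}\Big)\ge(1-\nu_1)\phi(a^2)-\nu_2\phi(b^2).
\]
This inequality is trivial if $\nu_1=1$. Substituting it in (\ref{eq:case2}) shows that
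\[
\lambda_2\log\frac1\sigma\le(\nu_1-\lambda_1)\phi(a^2)+\nu_2\phi(b^2),
\]
which implies (\ref{eq:direction}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J$ vary with $\lambda_1$ as in Proposition~\ref{prop:weighted}, and consider the continuous function $\psi(\lambda_1)=R_1(J)-R_2(J)$. Choose $\lambda_1=1$ if $\psi(1)\ge0$. Otherwise choose $\lambda_1=0$ if $\psi(0)\le0$. If neither holds, choose a zero of $\psi$. In each case
\[
\max_iR_i(J)=\lambda_1R_1(J)+\lambda_2R_2(J).
\]
Lemma~\ref{lem:scheme} and Proposition~\ref{prop:weighted} give $\Ra\le\frac32\max\{L_1,L_2\}$. Taking the infimum over $\mathcal{T}$ gives $\Ra\le\frac32R_+$, and $R_+\le\Rm$ by Proposition~\ref{prop:L}.
\end{proof}

\section{Converse Results}
\label{sec:conv}

\subsection{Converse for the Four-Dimensional Family}

Fix a code with message $M$. If $\Z$ is jointly Gaussian with $\X$, then $\X$ is the sum of $\mathbb{E}[\X|\Z]$ and a Gaussian vector independent of $\Z$. Consequently $H(M|\Z^n)$ depends on $\Z$ only through $K_{\X|\Z}$, and we may define
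\[
f(K)=\frac1nH(M|\Z^n),\qquad\text{where } K_{\X|\Z}=K,\quad 0\preceq K\preceq K_{\X}.
\]
Note that $f(0)=0$. The following is a Gaussian case of the monotonicity and submodularity constraints of~\cite{uwlp}.

\begin{lemma}
\label{lem:sub}
If $0\preceq A\preceq B$, $C\succeq0$, and $B+C\preceq K_{\X}$, then
\[
f(A+C)-f(A)\ge f(B+C)-f(B)\ge0 .
\]
\end{lemma}
\begin{proof}
Write $\X=\Z+\N_1+\N_2+\N_3$, where the terms are independent Gaussian vectors with covariance matrices $K_{\X}-B-C$, $C$, $B-A$, and $A$, in that order. Then
\begin{align*}
n[f(A+C)-f(A)]&=I(M;\N_1^n|\Z^n,\N_2^n)=I(M,\N_2^n;\N_1^n|\Z^n)\\
&\ge I(M;\N_1^n|\Z^n)=n[f(B+C)-f(B)]. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of (\ref{eq:exact})]
Each decoder has Wyner-Ziv rate $\frac12\log(1/d)$, so $\Ra\le\log(1/d)$ by (\ref{eq:two}).

For the converse, take a code whose distortions are at most $d+\epsilon$, and put $r=-\frac12\log(d+\epsilon)$. Let $p=\diag(1,0)$ and $q=\diag(0,1)$. The matrix $\Lambda+q-p$ has positive trace and determinant zero, so
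\begin{equation}
\label{eq:key}
p\preceq q+\Lambda .
\end{equation}
The eigenvalues of $\Lambda$ are $s$ and $1/s$, so every argument of $f$ below is dominated by $K_{\X}$.

Revealing the component $X_1$ to Decoder $1$ leaves the conditional covariance $q\oplus\Lambda$. Since $X_1$ has variance $1$ given $\Y_1$, the distortion constraint and the maximum entropy bound give
\begin{equation}
\label{eq:c1}
f(K_1)-f(q\oplus\Lambda)=\frac1nI(M;X_1^n|\Y_1^n)\ge r .
\end{equation}
We now apply Lemma~\ref{lem:sub} three times. The choice $A=0$, $B=q\oplus\Lambda$, $C=\Lambda\oplus0$ gives
\begin{equation}
\label{eq:c2}
f(q\oplus\Lambda)+f(\Lambda\oplus0)\ge f\big((q+\Lambda)\oplus\Lambda\big).
\end{equation}
Monotonicity and (\ref{eq:key}) give
\begin{equation}
\label{eq:c3}
f\big((q+\Lambda)\oplus\Lambda\big)\ge f(p\oplus\Lambda).
\end{equation}
The choice $A=0\oplus\Lambda$, $B=q\oplus\Lambda$, $C=p\oplus0$ has $B+C=K_1$, so with (\ref{eq:c1}) it gives
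\begin{equation}
\label{eq:c4}
f(p\oplus\Lambda)-f(0\oplus\Lambda)\ge r .
\end{equation}
The sum of (\ref{eq:c1})--(\ref{eq:c4}) is
\[
f(K_1)\ge2r+f(0\oplus\Lambda)-f(\Lambda\oplus0).
\]
Exchanging the two blocks and the two decoders, we get
\[
f(K_2)\ge2r+f(\Lambda\oplus0)-f(0\oplus\Lambda).
\]
Hence $\frac1n\log\#\mathcal{M}\ge\frac12[f(K_1)+f(K_2)]\ge2r$. Letting $\epsilon\to0$ proves $R\ge\log(1/d)$.
\end{proof}

The matrix $(q+\Lambda)\oplus\Lambda$ is dominated by neither $K_1$ nor $K_2$. The proof thus passes through a hypothetical decoder that is not an enhancement of either actual decoder.

\subsection{The Minimax Bound on the Four-Dimensional Family}

\begin{proof}[Proof of (\ref{eq:mlbupper})]
Let $\W$ be constant, and let
\[
U=\sqrt\eta\,(3X_1-X_2)+N_1,\qquad V=\sqrt\eta\,(3X_3-X_4)+N_2,
\]
where $N_1,N_2$ are independent standard Gaussian noises. The variance of $X_1$ given $(U,\Y_1)$ is $1-9\eta/(1+10\eta)=d$. The same holds for $X_3$ given $(V,\Y_2)$, so this triple is in $\mathcal{C}$. Also
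\[
I(\X;U|\Y_1)=\tfrac12\log(1+10\eta).
\]

Write $3X_3-X_4=(X_3+X_4)+2(X_3-X_4)$. The first term can be estimated from $\Y_2$ with root mean square error $\sqrt2$. The second can be estimated from $\Y_1$ with root mean square error $2\sqrt{2/s}$. By the triangle inequality, the sum of these estimates has mean square error at most $2(1+2s^{-1/2})^2$, for any coupling of $\Y_1$ and $\Y_2$. For every $\Y\in S$, the Markov conditions then give
\[
I(\X;V|U,\Y)=h(V|U,\Y,\Y_1,\Y_2)-h(N_2)\le h(V|\Y_1,\Y_2)-h(N_2)
\le\frac12\log\big(1+2\eta(1+2s^{-1/2})^2\big).
\]
So $R_{lo1}$ is at most the right side of (\ref{eq:mlbupper}), and by symmetry so is $R_{lo2}$. This completes the proof of Theorem~\ref{thm:example}.
\end{proof}

\begin{remark}
The triple above does not depend on $\Y$, so (\ref{eq:mlbupper}) remains true if the supremum in $\Rm$ is moved inside the infimum. Applying the bound to blocks does not help either. A code for $m$ independent copies of the instance is a code of $m$ times the block length for one copy, so the optimal rate is $m\log(1/d)$. Independent copies of $(U,V)$ and the subadditivity of entropy show that the Minimax bound is at most $m$ times the right side of (\ref{eq:mlbupper}). With $s=10^4$ and $d=1/2$, the gap $R-\Rm$ therefore exceeds $0.06k$ bits in dimension $k=4m$.
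\end{remark}

\subsection{Separating the Minimax and Maximin Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:maximin}(a)]
Let $s\ge3$ and $\eta=s^{-2}$. Take $K_{\X}=2sI_2$, $K_1=\diag(1,s)$, and $K_2=\diag(s,1)$. With $\mb{1}=(1,1)^T$ and $a_i=P_i\mb{1}$, let $\Gamma_i(E)=a_i^TEa_i$ and $D_i=a_i^TK_ia_i-\eta$. Since $P-P(P+T)^{-1}P=T-T(P+T)^{-1}T$, the distortion constraints in $\mathcal{T}$ read
\begin{equation}
\label{eq:feas}
\mb{1}^T\big(T_i-T_i(P_i+T_i)^{-1}T_i\big)\mb{1}\ge\eta .
\end{equation}

Let $\tau=\eta/(1-s\eta)$ and $J=T_1=T_2=\diag(\tau,0)$. The left side of (\ref{eq:feas}) is $\tau/(1+s\tau)=\eta$ for $i=2$ and $\tau/(1+\tau)\ge\eta$ for $i=1$. Lemma~\ref{lem:scheme} gives a triple with $R_{lo1}\le\frac12\log(1+\tau)$. The matrix $\diag(0,\tau)$ does the same for $R_{lo2}$. Thus $\RM\le\tau/2=(\frac12+o(1))\eta$ as $s\to\infty$.

Now use Proposition~\ref{prop:L} with $P_0=I$. Consider any point of $\mathcal{T}$ with $\max\{L_1,L_2\}\le\eta$. Then
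\[
1+\Tr(K_iT_i)\le|I+K_iT_i|=e^{r_i}\le e^{2\eta}\le1+3\eta,
\]
so $(T_1)_{22}$ and $(T_2)_{11}$ are at most $3\eta/s$. By (\ref{eq:feas}),
\[
\sqrt\eta\le\sqrt{\mb{1}^TT_i\mb{1}}\le\sqrt{(T_i)_{11}}+\sqrt{(T_i)_{22}},
\]
so $(T_1)_{11}$ and $(T_2)_{22}$ are at least $\eta(1-\sqrt{3/s})^2$. The largest eigenvalue of $A^{-1}B$ is at least $B_{22}/A_{22}$, and hence
\[
2L_1\ge\log\big(1+(T_1)_{11}\big)+\log\frac{1+(T_2)_{22}}{1+(T_1)_{22}}
\ge2\log\big(1+\eta(1-\sqrt{3/s})^2\big)-\frac{3\eta}{s}.
\]
Therefore $\Rm\ge(1-o(1))\eta$. Since $\Rm\le2\RM$ by (\ref{eq:order}) and (\ref{eq:two}), the ratio tends to $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximin}(b)]
Here $|K_1|=192/5$, $|K_2|=48$, and $P_2-P_1=\diag(\frac14,-\frac14)$. Write $E_i=(P_i+T_i)^{-1}$.

We bound $\RM$ by applying Lemma~\ref{lem:scheme} twice. First let $J=T_1=T_2=I-P_1$. Then $E_1=I$ and $E_2=\diag(\frac45,\frac43)$ meet the constraints, and $2R_1(J)=\log\frac{192}5$. Next choose $T_1$ and $T_2$ so that $E_1=\diag(\frac45,\frac65)$ and $E_2=\diag(\frac23,\frac73)$, and let $J=T_2$. These also meet the constraints. We have $P_1+J=\diag(\frac54,\frac{19}{28})$, so
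\[
2R_2(J)=\log\Big(48\cdot\frac9{14}\Big)+\log\frac{5/6}{19/28}=\log\frac{720}{19}<\log\frac{192}5 .
\]
Hence $\RM\le\frac12\log\frac{192}5$.

For the Minimax bound, use Proposition~\ref{prop:L} with
\[
P_0=P_1+\diag(\tfrac14,0)=P_2+\diag(0,\tfrac14).
\]
The function $\max\{L_1,L_2\}$ is continuous on the closed set $\mathcal{T}$. Its sublevel sets are bounded, because $2L_i\ge\log(1+\Tr(K_iT_i))$. It therefore attains its infimum, and it is enough to show that it exceeds $\frac12\log\frac{192}5$ at every point.

Suppose that $2L_1\le\log\frac{192}5$. We have
\[
2L_1=\log\tfrac{192}5-\log|E_1|+\delta(P_0+T_1,P_0+T_2).
\]
The constraint $\Tr E_1\le2$ implies $|E_1|\le1$, with equality only if $E_1=I$. So $E_1=I$ and the last term vanishes, which means that $T_2\preceq T_1=I-P_1$. Then $E_2\succeq\diag(\frac45,\frac43)$, and $\Tr E_2\le3$ gives $(E_2)_{22}\le\frac{11}5$. Consequently
\[
2L_2=\log\frac{|P_2+T_2|\,|P_0+T_1|}{|P_2|\,|P_0+T_2|}
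=\log\frac{48\cdot\frac54}{1+\frac14(E_2)_{22}}\ge\log\frac{1200}{31}>\log\frac{192}5 . \qedhere
\]
\end{proof}

\section{Concluding Remarks}
\label{sec:conc}

Theorem~\ref{thm:upper} bounds the product of $\Ra/R$ and $R/\Rm$ by $3/2$. Theorem~\ref{thm:example} shows that the second factor alone approaches this value, in dimension four, as the rate tends to zero and the side information becomes ill-conditioned. We have not determined the worst case of the first factor, or the best constant in dimensions two and three.

The limitation in Theorem~\ref{thm:example} applies to the four bounds of~\cite{uw}. It does not extend to bounds that use submodularity, such as that of~\cite{uwlp}, since Lemma~\ref{lem:sub} solves the example exactly. We do not know whether such bounds come within a factor smaller than $3/2$ of the optimal rate on every instance.

\appendices

\section{}
\label{app:matrix}

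\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
(a) The domination and the equalities follow from the definitions. If $C\succeq A,B$, then $G^TC^{-1}G$ is dominated by both $I$ and $\diag(1/\sigma_j)$. Hadamard's inequality gives $|G^TC^{-1}G|\le\prod_j\min\{1,1/\sigma_j\}$, that is, $|C|\ge|A\vee B|$.

(b) We have $B-((A\vee B)-A)=G\diag(\min\{1,\sigma_j\})G^T\succ0$, and $\sigma_j/\min\{1,\sigma_j\}=\max\{1,\sigma_j\}$.

(c) If $Z=CC^T$, then $Z\prec Q$ is equivalent to $C^TQ^{-1}C\prec I$, and in that case
\begin{equation}
\label{eq:sylv}
\Phi(Z,Q)=-\log|I-C^TQ^{-1}C| .
\end{equation}
This is nonincreasing in $Q$. If $E$ is the matrix with columns $e_j$, then $\Phi(Z,Q)=-\log|I-E^TZE|$, and the second claim is Hadamard's inequality.

(d) Let $C=Z^{1/2}$ and $A_i=C^T\Pi_i^TQ_i^{-1}\Pi_iC\succeq0$. Then $A_1+A_2=C^T(Q_1+Q_2)^{-1}C\prec I$. In particular $A_i\prec I$, so $\Pi_iZ\Pi_i^T\prec Q_i$. By (\ref{eq:sylv}) and (c),
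\[
\Phi(Z,Q_1+Q_2)=\Phi(A_1+A_2,I)=\Phi(A_1,I)+\Phi(A_2,I-A_1)\ge\Phi(A_1,I)+\Phi(A_2,I).
\]
By (\ref{eq:sylv}) again, $\Phi(A_i,I)=\Phi(\Pi_iZ\Pi_i^T,Q_i)$.
\end{proof}

\section{}
\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Since $1+(a-b)^2/(1-a^2)=(1-2ab+b^2)/(1-a^2)$, the claim is equivalent to
\begin{equation}
\label{eq:scalar}
1-2ab+b^2\ge(1-a^2)^{1/\alpha}(1-b^2)^{\alpha-1}.
\end{equation}
Let $\beta=1+(\alpha-1)b^2$. From $\beta^2+(\alpha-1)(1-b^2)^2+\alpha^2b^2=\alpha\beta(1+b^2)$ we get the identity
\[
1-2ab+b^2=\frac1\alpha\,\beta(1-a^2)+\frac{\alpha-1}{\alpha}\,\frac{(1-b^2)^2}{\beta}+\frac\beta\alpha\Big(a-\frac{\alpha b}{\beta}\Big)^2 .
\]
Drop the last term and apply the weighted arithmetic-geometric mean inequality to the other two. The result is
\[
1-2ab+b^2\ge(1-a^2)^{1/\alpha}(1-b^2)^{2(\alpha-1)/\alpha}\,\beta^{-(\alpha-2)/\alpha}.
\]
Finally, $\beta\le e^{(\alpha-1)b^2}\le(1-b^2)^{-(\alpha-1)}$. As $\alpha\ge2$, this gives $\beta^{-(\alpha-2)/\alpha}\ge(1-b^2)^{(\alpha-1)(\alpha-2)/\alpha}$, and (\ref{eq:scalar}) follows.
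\end{proof}

\end{document}
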